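# The memory needed to evaluate noisy judges on unlabeled data - binary classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary classifiers whose errors are nearly independent can be graded without an answer key. This paper determines how large a data sketch is needed to do so. The answer depends on a sample statistic of the test, its *resolution* $R$, which compares the separation of the two labels with the largest eigenvalue of the error covariance. Evaluating $n$ classifiers in $p$ passes takes
$$n+n^2e^{-\Theta(pR)}$$
bits, up to logarithmic factors. The lower bound holds for every algorithm, even on tests whose typical pair correlation is $O(n^{-1/2})$.

The same lower bound applies to finding the top eigenvector of a stream. In nearly linear memory, a single pass needs a logarithmic spectral ratio, and a constant spectral ratio needs logarithmically many passes. For weak classifiers in the Dawid–Skene model, the tradeoff among items, passes and memory is found up to constant factors.

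The lower bounds come from one information inequality. It shows that reading a suitable block of items can at most double what a small sketch knows about the classifiers, apart from a small additive term.

## 1 Introduction

Grading a stream is cheap when the answer key travels with it. Two counters record how many items had each label. Two more per classifier record how many of those items it got right. Every prevalence and label accuracy is a ratio of two of these $2n+2$ integers.

Without the key, the classifiers have to be compared with each other. Corrada-Emmanuel [1] treats this as a streaming task on a finite test, with no distribution assumed for the items. His sketch has one counter for each of the $2^n$ voting patterns. It yields an exact evaluation for error independent classifiers, and he identifies slightly correlated classifiers near the evaluator's blind spots as the difficult case. Spectral evaluators work from the roughly $n^2$ pair moments.

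This paper asks how much of that memory is necessary. Theorem 1 constructs an evaluator whose sketch shrinks exponentially with the resolution of the test. Theorem 4, the main result, shows that no evaluator can improve on it except for logarithmic factors and the constant in the exponent. On tests of polynomial length, nearly linear memory becomes possible when $pR$ reaches the order of $\log n$. When $pR=o(\log n)$, the sketch needs $n^{2-o(1)}$ bits. Theorems 2 and 3 supply the information inequalities, and Theorem 5 applies them to classifiers that are independent in distribution.

### 1.1 What an evaluator has to return

A test has $N$ items, each with a true label $\alpha$ or $\beta$. The decisions on an item form a vector $x\in\{\pm1\}^n$, with $+1$ a vote for $\alpha$. Let $P$ be the prevalence of $\alpha$. Let $\mu_\alpha$ and $\mu_\beta$ be the averages of $x$ over the items with each label. In terms of the label accuracies of [1],
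$$\mu_{\alpha,i}=2P_{i,\alpha}-1,\qquad \mu_{\beta,i}=1-2P_{i,\beta}.$$
Put $d=\mu_\alpha-\mu_\beta$. Its entry $d_i=2(P_{i,\alpha}+P_{i,\beta}-1)$ measures how far classifier $i$ is from its blind spot line.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. An estimate is *$\varepsilon$-accurate* if, possibly after exchanging the labels,
$$|\hat P-P|\le\varepsilon,\qquad |\hat\mu_\alpha-\mu_\alpha|\le\varepsilon|d|,\qquad |\hat\mu_\beta-\mu_\beta|\le\varepsilon|d|.$$

A *$p$-pass evaluator with $S$ bits* reads the votes $p$ times in the same order. It keeps $S$ bits between items and computes its estimate from the final state. It knows the parameters of the problem, including $N$. The lower bounds also allow it unlimited computation, free random bits and knowledge of its position in the stream.

### 1.2 A sample definition of near independence

The *error vector* of an item with label $\ell$ is $e=x-\mu_\ell$. Let $\Gamma$ be the average of $ee^\top$ over the test. Off the diagonal, it collects the pair correlations of [1]:
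$$\Gamma_{ij}=4\big(P\,\Gamma_{i,j,\alpha}+(1-P)\,\Gamma_{i,j,\beta}\big).$$
The covariance of the votes is $P(1-P)dd^\top+\Gamma$. The *resolution* of the test is the ratio of the sizes of these two terms,
$$\frac{P(1-P)\,|d|^2}{\|\Gamma\|},$$
taken to be infinite if $\Gamma=0$. Sample independent classifiers have $\|\Gamma\|\le1$. Shared errors can make it as large as $n$.

An *$(\varepsilon,R)$-test* has $\varepsilon\le P\le1-\varepsilon$, $d\ne0$, and resolution at least $R$. Nothing is assumed about how its items were generated or ordered.

### 1.3 Previous work and related topics

Estimating observer accuracies without a key goes back to Dawid and Skene [2]. Parisi et al. [3] and Jaffe et al. [4] recover them from the rank-one part of the vote covariance. Bonald and Combes [5] give a streaming evaluator for independent judges who are better than chance on average. Kohli [6] uses the spectrum of the error correlations to measure the effective size of a panel of language models.

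The closest lower bounds concern streaming principal component analysis. Price and Xun [7] asked how large the ratio $\lambda_1/\lambda_2$ must be for nearly linear memory to suffice. They showed that a ratio of order $\log N\log n$ is enough for a variant of Oja's algorithm. They also showed that at bounded ratio, vanishing error requires quadratic memory. Kacham and Woodruff [8] showed that Oja's algorithm with a fixed learning rate can fail at ratios of order $\log n/\log\log n$. Theorem 4 covers all algorithms, constant error, growing ratios and any number of passes.

Simchowitz, El Alaoui and Recht [9] proved that logarithmically many matrix-vector products are needed to find a top eigenvector. They introduced the strategy of showing that knowledge of that vector grows at most geometrically. Here this growth bound is proved for sketches that may be arbitrary functions of the data. Dagan and Shamir [10] prove memory bounds for finding a few correlated coordinates. Dagan, Kur and Shamir [11] prove quadratic bounds for approximate null vectors, with no spectral gap promised.

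The upper bounds adapt the block power method of Mitliagkas et al. [12] and Hardt and Price [13]. The conditional copy used in Theorem 2 is the device of Zhang and Yeung [14].

## 2 Using the power method to evaluate noisy classifiers

The covariance of a block of items is too large to store. Its product with a thin matrix can still be accumulated item by item. Cutting the test into blocks therefore gives several steps of the power method in each pass. The resolution controls how many blocks the test can support.

**Theorem 1.** *For every $0<\varepsilon\le1/10$ there are constants $c_\varepsilon,C_\varepsilon>0$ with the following property. For $R\ge C_\varepsilon$ and $p\ge1$, there is a $p$-pass evaluator with*
$$C_\varepsilon\big(n+n^2e^{-c_\varepsilon pR}\big)\log^2(nN)$$
*bits that is $\varepsilon$-accurate with probability at least $0.9$ on every $(\varepsilon,R)$-test.*

*Sketch of the proof.* Use about $c_\varepsilon R$ blocks. If some block has an unusual prevalence, its mean reveals the direction of $d$. Otherwise every block covariance is dominated by that direction, and each multiplication reduces by a constant factor the number of starting vectors needed. A few stored items then determine the prevalence and the length of $d$. The full proof is in Supplement B.

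## 3 What a sketch can keep from a block of items

A sketch need not consist of vectors, and it might use a block far better than the power method does. The next two theorems limit this possibility. Mutual information $I$ and relative entropy $D$ use natural logarithms.

Think of $U$ as the unknown state of the classifiers, $X$ as one block, and $\tau$ as the sketch.

**Theorem 2.** *Let $X$ and $X^\circ$ be independent and identically distributed given $U$. Suppose their joint law has density $L$ with respect to $\gamma^2=\gamma\otimes\gamma$, for some probability measure $\gamma$. Let $\tau$ take at most $2^B$ values and have any joint law with $(U,X)$. Then for every $q>1$,*
$$I(U;\tau)\le 2\,I(U;\tau\mid X)+\frac{2B}{q}+\log\|L\|_{L^q(\gamma^2)}.$$

*Proof.* Write $a=\log\|L\|_q$ and assume it is finite. Let $\nu=e^{-qa}L^q\gamma^2$, a probability measure. Comparing densities shows that every $Q\ll L\gamma^2$ satisfies
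$$qD(Q\|L\gamma^2)=(q-1)D(Q\|\gamma^2)+D(Q\|\nu)-qa.$$
Hence
$$D(Q\|L\gamma^2)\ge(1-1/q)\,D(Q\|\gamma^2)-a.\tag{1}$$

Draw $X'$ so that $X$ and $X'$ are independent and identically distributed given $(U,\tau)$. Let $Q^\tau$ be the law of $(U,X,X')$ given $\tau$. By the chain rule, its average relative entropy from the law of $(U,X,X^\circ)$ is $I(U;\tau)+2I(X;\tau\mid U)$. Discarding $U$ and applying (1) gives
$$I(U;\tau)+2I(X;\tau\mid U)\ge(1-1/q)\,\mathbb E\,D(Q^\tau_{XX'}\|\gamma^2)-a.$$

Relative entropy from a product measure is superadditive, so
$$\mathbb E\,D(Q^\tau_{XX'}\|\gamma^2)\ge2\,\mathbb E\,D(Q^\tau_X\|\gamma)\ge2I(X;\tau).$$
Substitute $I(X;\tau\mid U)=I(X;\tau)+I(U;\tau\mid X)-I(U;\tau)$. Every term is finite because $\tau$ is finite valued. Rearranging and using $I(X;\tau)\le B$ proves the claim. ∎

The blocks used below satisfy $\log\|L\|_q=O(q)$, so the additive term is $O(\sqrt B)$. Locating a direction in dimension $m$ takes information of order $m$. This is why the memory bounds are quadratic.

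The hard tests have dependent blocks, and a later pass revisits blocks that the sketch has already seen. The next theorem handles both features.

**Theorem 3.** *Players $1,\dots,T$ hold inputs $X_1,\dots,X_T$. Let $U,Y_1,\dots,Y_{T+1}$ be random variables such that, for each $t\le T$:*

1. *$X_t$ determines $Y_t$ and $Y_{t+1}$.*
2. *$(X_1,\dots,X_{t-1})$ and $(X_t,\dots,X_T)$ are independent given $(U,Y_t)$.*
3. *For every $\tau$ with at most $2^B$ values, both $I(U;\tau\mid Y_t)$ and $I(U;\tau\mid Y_{t+1})$ are at most $2I(U;\tau\mid X_t)+\xi$.*

*The players speak in order for $p$ rounds, using $B$ bits in all. Each message is a function of the speaker's input and the earlier messages. Then the transcript $\tau$ satisfies*
$$I(U;\tau\mid Y_{T+1})\le4^{pT}\xi.$$

*Proof.* Let $\tau=(M_1,M_2,\dots)$ be any initial part of the transcript. Expand
$$I(U;\tau\mid Y_t)=\sum_i I(U;M_i\mid Y_t,M_{<i})=\ell_t+r_t.$$
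Here $\ell_t$ collects the messages of players before $t$, and $r_t$ collects the others. Thus $\ell_1=r_{T+1}=0$.

Fixing $M_{<i}$ restricts each input separately, so it preserves hypothesis 2. For a message from a player before $t$, it follows that
$$I(U;M_i\mid X_t,M_{<i})\le I(U,X_t;M_i\mid Y_t,M_{<i})=I(U;M_i\mid Y_t,M_{<i}).$$
For a player after $t$, the same holds with $Y_{t+1}$. The messages of player $t$ contribute nothing given $X_t$. Summing gives $I(U;\tau\mid X_t)\le\ell_t+r_{t+1}$. Hypothesis 3 now yields
$$\ell_{t+1}\le2\ell_t+r_{t+1}+\xi,\qquad r_t\le2r_{t+1}+\ell_t+\xi.\tag{2}$$

Let $a_j=\xi+\max_t\ell_t$ and $b_j=\xi+\max_t r_t$ at the end of round $j$. Then $b_0=\xi$.

Apply the first inequality of (2) just after player $t$ speaks in round $j$. At that moment $\ell_t$ and $\ell_{t+1}$ have their final values for round $j$, while $r_{t+1}$ still has its value from round $j-1$. Induction on $t$ gives $a_j\le2^Tb_{j-1}$.

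Apply the second inequality at the end of round $j$. Downward induction gives $b_j\le2^Ta_j$. Finally, $I(U;\tau\mid Y_{T+1})=\ell_{T+1}\le a_p\le4^{pT}\xi$. ∎

## 4 The memory cost of nearly independent classifiers

**Theorem 4.** *There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$, $R\ge1$ and $p\ge1$. Suppose a $p$-pass algorithm with $S$ bits performs one of these tasks, with probability at least $2/3$ on every admissible input with $N\le n$.*

*(a) For some fixed $\varepsilon\le1/10$, it returns an $\varepsilon$-accurate evaluation of an $(\varepsilon,R)$-test.*

*(b) Given the rows of $V\in\{\pm1\}^{N\times n}$ with $\lambda_1(V^\top V)>R\,\lambda_2(V^\top V)$, it returns a unit vector whose inner product with the top unit eigenvector is at least $1/2$ in absolute value.*

*Then*
$$S\ge c\big(n+n^2e^{-CpR}\big).$$

*Sketch of the proof.* The test has $T=\Theta(R)$ blocks. In block $t$, each classifier is a random linear threshold rule on $m\approx n/T$ features. Its weight vector is a column of a matrix $Y_t$. The true label is given by a hidden feature direction $u$.

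Between blocks, all the weights are resampled in a common random subspace orthogonal to $u$, of about $1/32$ of the full dimension. This drift is fast enough that shared errors decay after a constant number of blocks, while the signal persists. The resolution is therefore of order $T$. The drift is also slow enough that two consecutive sets of weights say little about $u$. Theorems 2 and 3 then give $m=O(4^{pT}\sqrt{pTS})$. The full proof is in Supplement C.

The tests behind the quadratic term have $\|\Gamma\|=O(1)$. The root mean square of the entries of $\Gamma$ is therefore $O(n^{-1/2})$. Independent classifiers would show pair correlations of the same order by chance on a test of this length.

## 5 Classifiers that are independent in distribution

The cost does not disappear when the items arrive at random. Consider the symmetric Dawid–Skene model. Items are independent and both labels are equally likely. Classifier $i$ is correct with probability $(1+\theta_i)/2$, independently of the label and of the other classifiers.

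Assume $s/2\le|\theta|^2\le2s$ and $\max_i\theta_i^2\le s/\sqrt n$. An evaluator *succeeds* if, for every such $\theta$, it returns $\hat\theta$ with $\min_\pm|\hat\theta\pm\theta|\le|\theta|/10$ with probability at least $2/3$.

**Theorem 5.** *There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$, $1/n\le s\le1/200$ and $n\log^3n\le S\le n^2/\log n$. Put*
$$N^*=\frac{n}{s^2}\,\max\Big\{1,\ \frac1p\log\frac{n^2}{S}\Big\}.$$
*A successful $p$-pass evaluator with $S$ bits exists if $N\ge CN^*$. None exists if $N\le cN^*$.*

*Sketch of the proof.* A batch of $Cn/s^2$ items supports one step of the power method. A batch of $cn/s^2$ items satisfies Theorem 2 with $\log\|L\|_q=O(q)$, after a negligible truncation. The full proof is in Supplement D.

With unrestricted memory, $O(n/s^2)$ items suffice. With $n^{1.99}$ bits, a further factor of order $\log n$ is unavoidable. It can be paid in fresh items or in passes over the old ones.

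## 6 Advantages and disadvantages of small sketches

The evaluator of Theorem 1 keeps integer counters and a constant number of vote vectors. Its guarantee concerns the sample statistics of the test that was actually taken, in any order. It does assume that the resolution is large, and it cannot check that assumption against the missing key.

The lower bounds concern many weak classifiers, about half of which are worse than chance. They do not apply when a good approximation to $d$ is known in advance, as it is when majority voting already works. Theorem 4 also says nothing about a promise of exact sample independence.

Three questions remain. The constants in the exponents of Theorems 1 and 4 do not match. Theorem 5 is proved only for small $s$. For general matrices, whose rows need not carry equal amounts of signal, the one-pass threshold lies between the $\Omega(\log n)$ proved here and the $O(\log N\log n)$ of [7].

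## 7 Broader impacts

Monitoring systems often discard raw decisions and keep only summaries. These results show that a small summary can lose an evaluation that the raw decisions would have supported. They also say how much must be kept, or how often the log must be reread, to avoid that loss.

# Supplement

## A Standard tools

The letters $c$ and $C$ denote absolute constants that may change between occurrences. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in the other parameters.

Besides Hoeffding's lemma and chi-square tail bounds, the proofs use the following facts. For the first five see [15].

**(F1)** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+x$, except with probability $e^{-x^2/2}$.

**(F2)** If an $a\times b$ random matrix $E$ satisfies $\mathbb E e^{\lambda v^\top Ew}\le e^{C\lambda^2}$ for all real $\lambda$ and unit $v,w$, then $\|E\|\le C'\sqrt{a+b}$, except with probability $e^{-(a+b)}$.

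**(F3)** For $N\ge n$ independent copies of a vector in $\mathbb R^n$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\sqrt{n/N}$ of its mean, except with probability $2e^{-n}$.

**(F4)** If $\eta$ has independent centered entries, $\eta'$ is an independent copy, and $M$ has zero diagonal, then $\mathbb E e^{\eta^\top M\eta}\le\mathbb E e^{4\eta^\top M\eta'}$.

**(F5)** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}$. Its mean is within $1$ of its median.

**(F6)** [16] If $g_1,\dots,g_N$ are jointly Gaussian and centered, with correlation matrix of norm at most $\Lambda$, then $\mathbb E\prod_jf_j(g_j)\le\prod_j(\mathbb E f_j(g_j)^\Lambda)^{1/\Lambda}$ for nonnegative $f_j$.

**(F7)** [17] Under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq\rho I$, one has $\operatorname{Var}f\le\rho^{-1}\mathbb E|\nabla f|^2$.

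**Lemma A.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$. Suppose a unit vector $\hat u$ computed from $W$ satisfies $|\langle\hat u,u\rangle|\ge1/20$ with probability at least $1/2$. Then $I(u;W)\ge m/1600-2$.*

*Proof.* If $u$ and $W$ were independent, the event would have probability at most $2e^{-m/800}$, by the usual bound on spherical caps. Data processing gives $I(u;W)\ge\frac12(m/800-\log2)-\log2$. ∎

## B Theorem 1: the block power evaluator

**Lemma B.1.** *Let $0<\delta\le1/100$ and let $v$ be a unit vector. Suppose that $\|H_j-h_jvv^\top\|\le\delta h_j$, with $h_j>0$, for $j=1,\dots,J$. Put $k=\lceil C\delta^{-2}(1+n4^{-J})\rceil$. Let $\Omega$ be an $n\times k$ matrix of random signs, or the identity if $k\ge n$. With probability at least $0.98$, the top left singular vector of $H_J\cdots H_1\Omega$ makes an angle with $v$ whose sine is at most $4\delta$.*

*Proof.* Rescale so that every $h_j=1$. Put $\Pi=I-vv^\top$, $M_0=I$ and $M_j=H_jM_{j-1}$.

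If $\|\Pi M_{j-1}\|\le|v^\top M_{j-1}|$, then $\|M_{j-1}\|\le\sqrt2\,|v^\top M_{j-1}|$. Consequently
$$|v^\top M_j|\ge(1-\sqrt2\delta)\,|v^\top M_{j-1}|,\qquad \|\Pi M_j\|\le2\delta\,|v^\top M_j|.$$
The hypothesis holds for $M_0$, so these bounds hold for all $j$. Thus $M=M_J$ has top singular value $\sigma_1\ge(1-2\delta)^J$, and its top left singular vector $a$ has $|\Pi a|\le2\delta$.

The product of the two largest singular values is submultiplicative. Hence $\sigma_1\sigma_2\le(\delta(1+\delta))^J$, which gives $\sigma_2\le2^{-J}\sigma_1$.

The case $\Omega=I$ is finished. Otherwise write $M=\sigma_1ab^\top+M'$ with $\|M'\|=\sigma_2$. By Chebyshev's inequality and (F2), with probability at least $0.98$ both $|b^\top\Omega|\ge\sqrt k/2$ and $\|\Omega\|=O(\sqrt n)$.

Set $\omega=\sigma_1|b^\top\Omega|$. The choice of $k$ gives $\|M'\Omega\|\le\delta\omega$. The sine in question is at most
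$$\frac{\|\Pi M\Omega\|}{\|M\Omega\|}\le\frac{3\delta\omega}{(1-\delta)\omega}\le4\delta.\qquad∎$$

**The sketch.** Put $K=\lceil100/\varepsilon^2\rceil$. Let $\eta>0$ be sufficiently small in terms of $\varepsilon$, and assume $R\ge\eta^{-2}$. Set
$$T=\min\{\lfloor\eta^2R\rfloor,\lceil\log_2 2n\rceil\},\qquad J=\min\{pT,\lceil\log_2 2n\rceil\},\qquad \delta=8\eta/\varepsilon.$$
Processing each item $T$ times changes no sample statistic. The stream can therefore be cut into $T$ blocks of equal length. The evaluator keeps three things.

1. The sum of the votes in each block. These give the block means $\mu_t$ and the overall mean $\mu$.
2. The votes on $K$ items sampled uniformly with replacement.
3. The product in Lemma B.1, where the $H_j$ are the block covariances in the order they are read.

Up to a positive factor, the covariance of a block of $N'$ items is
$$N'\sum xx^\top-\Big(\sum x\Big)\Big(\sum x\Big)^\top.$$
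Its product with the current matrix $W$ is obtained by accumulating $\sum x(x^\top W)$ and $\sum x$. All entries are integers of $O(J\log(nN))$ bits. This gives the stated memory bound.

**Finding the direction.** Form $T+1$ candidate unit vectors. One is the singular vector from Lemma B.1. The others point along $\mu_t-\mu$, and are arbitrary when this vector is zero.

The resolution bound gives $\|\Gamma\|\le\eta^2|d|^2/(4T)$. So the average of $ee^\top$ over any block has norm at most $\eta^2|d|^2$. Let $P_t$ and $\Sigma_t$ be the prevalence and the vote covariance in block $t$. By Cauchy–Schwarz,
$$|\mu_t-\mu-(P_t-P)d|\le\eta|d|,\qquad \|\Sigma_t-P_t(1-P_t)dd^\top\|\le2\eta|d|^2.$$

If some $|P_t-P|\ge\varepsilon/2$, the corresponding candidate makes an angle with $d$ of sine at most $2\eta/\varepsilon$. Otherwise every $P_t(1-P_t)\ge\varepsilon/4$, and Lemma B.1 applies. In either case, with probability at least $0.98$, some candidate has sine at most $4\delta$.

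**Finishing the evaluation.** The stored items are independent of the candidates. By Chebyshev's inequality, their prevalence is within $\varepsilon/2$ of $P$ with probability at least $0.99$. Both labels then occur among them.

The sum of $\langle w,e\rangle^2$ over all candidates $w$ and stored items has mean at most $K(T+1)\|\Gamma\|$. By Markov's inequality, with probability at least $0.99$ every such term satisfies $|\langle w,e\rangle|\le\zeta|d|$, where $\zeta=\sqrt{50K}\,\eta$.

For each candidate, let $\rho(w)$ be the largest minus the smallest value of $\langle w,x\rangle$ on the stored items. It is within $2\zeta|d|$ of $|\langle w,d\rangle|$. Choose the candidate with the largest $\rho(w)$. It satisfies
$$|\langle w,d\rangle|\ge(1-4\delta-4\zeta)|d|.$$
Exchange the labels if necessary so that $\langle w,d\rangle>0$.

For $\eta$ small enough, $\hat d=\rho(w)w$ is within $\varepsilon|d|/2$ of $d$. Also, the stored items above the midpoint of their range are exactly those labeled $\alpha$. Let $\hat P$ be their fraction, and return
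$$\hat\mu_\alpha=\mu+(1-\hat P)\hat d,\qquad \hat\mu_\beta=\mu-\hat P\hat d.$$
The same identities hold for the true quantities, so this estimate is $\varepsilon$-accurate. The total failure probability is at most $0.04$. ∎

## C Theorem 4: a test whose errors drift

### C.1 The linear term

Take two items with opposite labels and votes $h$ and $-h$, where $h$ is uniform in $\{\pm1\}^n$. This input is admissible for both tasks. Either task produces a unit vector $w$ with $|\langle w,h\rangle|\ge\sqrt n/2$. A fixed $w$ achieves this with probability at most $2e^{-n/8}$. With the random bits fixed there are at most $2^S$ outputs, so $S\ge cn$.

Now put $T=\lceil C_1R\rceil$ for a large absolute constant $C_1$. If $pT>\log n$, then $n^2e^{-CpR}\le n$ for a suitable $C$, and the proof is complete. Assume from now on that $pT\le\log n$.

### C.2 The construction

Set $m=\lfloor n/T\rfloor$, $k=\lfloor m/32\rfloor$ and $N=Tk$. For large $n$, one has $n/40\le N\le n$.

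Draw $u$ uniformly from the unit sphere of $\mathbb R^m$. Independently draw a standard Gaussian matrix $Y_1\in\mathbb R^{m\times n}$. For $t=1,\dots,T$, use fresh randomness to do the following.

1. Draw $k$ uniform labels $y\in\{\pm1\}$, with $+1$ standing for $\alpha$. Form the $k\times m$ matrix $A_t$ with rows $\frac18yu+g$. The vectors $g$ are independent standard Gaussians in $u^\perp$.
2. Output the rows of $\operatorname{sign}(A_tY_t)$ as block $t$.
3. Draw a $k\times m$ matrix $A_t'$ whose rows are independent standard Gaussians in $u^\perp$. Let $\Pi_t$ project onto its row space. With $G_t$ standard Gaussian, set
$$Y_{t+1}=(I-\Pi_t)Y_t+\Pi_tG_t.$$

Write $O_t=(A_t,A_t')$. Given $u$ and all the $O_t$, each $Y_t$ is standard Gaussian. Since $\Pi_tu=0$, the vector $z=Y_t^\top u$ does not depend on $t$. It is standard Gaussian in $\mathbb R^n$.

### C.3 The test has high resolution

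**Lemma C.1.** *Let $V$ be the $N\times n$ vote matrix and $y\in\{\pm1\}^N$ the answer key. Put $\kappa=\frac18\sqrt{2/(\pi m)}$. With high probability,*
$$\|V-\kappa\,yz^\top\|\le C\sqrt n.$$

*Proof.* **Decay of the errors.** For $t\ge t'$, let $K_{tt'}$ be the restriction to $u^\perp$ of
$$(I-\Pi_{t-1})\cdots(I-\Pi_{t'}).$$
The empty product is the identity. Put $K_{t't}=K_{tt'}^\top$.

Each $\Pi_t$ projects onto a uniformly random $k$-dimensional subspace of $u^\perp$. By chi-square tail bounds, it removes at least $1/64$ of the squared length of a fixed vector, except with probability $e^{-cm}$. The projections are independent given $u$. So over $j$ steps, at least half of them fail to do this with probability at most $2^je^{-cmj/2}$.

Take a union bound over a $1/2$-net of size $5^m$. For $j$ above an absolute constant, it gives
$$\|K_{t+j,t}\|\le2(63/64)^{j/4},$$
except with probability $e^{-m}$. For smaller $j$ the norm is at most $1$. Summing over $j$ shows that the block matrix $K=(K_{tt'})$ has norm at most $C$ with high probability.

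Let $A_t^\perp$ be the matrix of the vectors $g$ in block $t$. The following bounds also hold with high probability, for all blocks and items:
$$\|A_t^\perp\|\le2\sqrt m,\qquad \Big|\frac{|g|}{\sqrt m}-1\Big|\le m^{-1/4},\qquad \max_i|z_i|\le\log n,\qquad \frac{\sqrt n}2\le|z|\le2\sqrt n.$$
Condition on values of $u$, $z$ and all the $O_t$ for which these bounds and $\|K\|\le C$ hold.

**Fluctuations.** The columns of $V$ are now independent. Column $i$ is $\operatorname{sign}(\frac18z_iy+\chi)$, where $\chi\in\mathbb R^N$ is centered Gaussian with covariance blocks $A_t^\perp K_{tt'}(A_{t'}^\perp)^\top$.

This covariance has norm at most $Cm$. Its diagonal entries are $|g|^2\ge m/2$. Its correlation matrix therefore has norm at most an absolute constant $\Lambda$. By (F6) and Hoeffding's lemma, each centered column $E_i$ satisfies
$$\mathbb E e^{\langle v,E_i\rangle}\le e^{\Lambda|v|^2/2}\quad\text{for all }v\in\mathbb R^N.$$
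Independence of the columns and (F2) give $\|V-\mathbb EV\|\le C\sqrt n$ with high probability.

**Means.** Let $\Phi$ be the normal distribution function. On an item with label $y$ and Gaussian part $g$, classifier $i$ has mean vote
$$y\Big(2\Phi\Big(\frac{z_i}{8|g|}\Big)-1\Big)=\kappa\,yz_i\big(1+O(m^{-1/4})\big).$$
Thus $\mathbb EV-\kappa yz^\top$ has Frobenius norm $O(m^{-1/4}\sqrt{Tn})=o(\sqrt n)$. ∎

With high probability the prevalence lies in $[0.4,0.6]$, and $\kappa^2|z|^2$ is of order $T$. Write $E=V-\kappa yz^\top$. Averaging the rows within each label gives
$$|\mu_\alpha-\kappa z|\le C,\qquad|\mu_\beta+\kappa z|\le C.$$
The matrix of error vectors is obtained from $E$ by centering within each label. This is an orthogonal projection, so $\|\Gamma\|\le\|E\|^2/N\le C$. For $C_1$ large, the resolution is therefore at least $cT\ge R$. The sine of the angle between $d$ and $z$ is at most $1/10$.

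Similarly, $\sigma_2(V)\le\|E\|\le C\sqrt n$ and $\sigma_1(V)\ge c\sqrt{Tn}$. The component of the top right singular vector orthogonal to $z$ has length at most $\|E\|/\sigma_1(V)\le1/10$.

The input is thus admissible for both tasks with high probability. On this event, success in either task yields a unit vector $w$ with
$$|\langle w,z\rangle|\ge|z|/3.\tag{3}$$
For task (a), take $w$ along $\hat\mu_\alpha-\hat\mu_\beta$.

### C.4 Two copies of a block are almost independent

**Lemma C.2.** *Let $O$ and $O^\circ$ be copies of $O_t$ that are independent given $u$. Their joint law has a density $L$ with respect to standard Gaussian measure, and $\log\|L\|_q\le q/8$ for every integer $2\le q\le m/4$.*

*Proof.* The pair has $4k$ rows. Each is a standard Gaussian in $u^\perp$ plus a multiple of $u$, with coefficient $0$ or $\pm1/8$.

First add independent uniform noise on $[-\sigma,\sigma]$ to these coefficients, where $0<\sigma\le1/8$. The coefficient in row $j$ then has a symmetric law $\nu_j$ on $[-1/4,1/4]$. Let $\psi_j$ be its density with respect to $N(0,1)$. The rows $a_j$ have joint density
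$$L_\sigma=\mathbb E_u\prod_j\psi_j(\langle a_j,u\rangle).$$

Let $G$ be the Gram matrix of $q$ independent copies of $u$. Expanding the $q$-th power and integrating one row at a time gives
$$\|L_\sigma\|_q^q=\mathbb E_G\prod_{j=1}^{4k}\Big[(\det G)^{-1/2}\ \mathbb E_{\eta\sim\nu_j^{\otimes q}}\,e^{\eta^\top(I-G^{-1})\eta/2}\Big].\tag{4}$$

Put $h(x)=\min\{x-1,1\}$ and $M=h(G)$. For $x>0$,
$$1-1/x\le h(x)\le x-1,\qquad |h(x)|\le1,\qquad h(x)^2\le4(x-1-\log x).$$
Since $G$ has unit diagonal, these inequalities give
$$I-G^{-1}\preceq M,\qquad \operatorname{tr}M\le0,\qquad \|M\|\le1,\qquad \|M\|_F^2\le-4\log\det G.$$

The next step is the usual proof of the Hanson–Wright inequality. Split $M$ into its diagonal part $M_1$ and its off-diagonal part $M_0$. Hoeffding's lemma and $\operatorname{tr}M\le0$ give $\mathbb E e^{\eta^\top M_1\eta}\le e^{\|M_1\|_F^2/16}$.

For $M_0$, apply (F4). Hoeffding's lemma then allows $\eta$ and $\eta'$ to be replaced by $g/4$ and $g'/4$, with $g,g'$ independent standard Gaussians. Since $\|M_0\|\le2$,
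$$\mathbb E e^{\eta^\top M_0\eta}\le\mathbb E e^{g^\top M_0g'/4}=\det(I-M_0^2/16)^{-1/2}\le e^{\|M_0\|_F^2/16}.$$
By Cauchy–Schwarz,
$$\mathbb E e^{\eta^\top M\eta/2}\le e^{\|M\|_F^2/32}\le(\det G)^{-1/8}.$$
As $\det G\le1$, each bracket in (4) is at most $(\det G)^{-1}$.

By Gram–Schmidt, $\det G$ is a product of independent $\operatorname{Beta}(\frac{m-i}2,\frac i2)$ variables for $1\le i<q$. Their negative moments are explicit. Using $k\le m/32$ and $q\le m/4$,
$$\|L_\sigma\|_q^q\le\mathbb E(\det G)^{-4k}=\prod_{i=1}^{q-1}\prod_{l=1}^{4k}\Big(1+\frac{i}{m-i-2l}\Big)\le\prod_{i=1}^{q-1}e^{i/4}\le e^{q^2/8}.$$

Finally let $\sigma\to0$. The smoothed laws converge weakly to the law of $(O,O^\circ)$. Their densities are bounded in $L^q$, so a subsequence converges weakly in $L^q$. The limit is the required density and obeys the same bound. ∎

### C.5 The sketch cannot locate the hidden direction

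Fix the algorithm's random bits so that (3) holds with probability at least $0.6$ over the test. Give player $t$ the input $X_t=(Y_t,O_t,Y_{t+1})$, which determines the votes in block $t$. The players simulate the algorithm by announcing its state after every block. The transcript $\tau$ has $B=pTS$ bits.

Put $q=\lceil\sqrt B\rceil$, which is at least $2$. If $q>m/4$, then $pTS\ge cm^2$, which is stronger than required. Assume $q\le m/4$.

Hypotheses 1 and 2 of Theorem 3 hold with $U=u$ by construction. For hypothesis 3, let $W$ be either $Y_t$ or $Y_{t+1}$. It is independent of $(u,O_t)$. Applying Theorem 2 and Lemma C.2 conditionally on $W$ gives
$$I(u;\tau\mid W)\le2I(u;\tau\mid W,O_t)+3\sqrt B.$$
Given $(u,O_t)$, the law of $(Y_t,Y_{t+1})$ depends only on $\Pi_t$. Hence $I(u;X_t\mid W,O_t)=0$, and
$$I(u;\tau\mid W,O_t)\le I(u;\tau,X_t\mid W,O_t)=I(u;\tau\mid X_t).$$
So hypothesis 3 holds with $\xi=3\sqrt B$. Since $Y_{T+1}$ is independent of $u$, Theorem 3 gives
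$$I(u;\tau,Y_{T+1})\le3\cdot4^{pT}\sqrt{pTS}.\tag{5}$$

On the other hand, $w$ is a function of $\tau$, and $\langle w,z\rangle=\langle Y_{T+1}w,u\rangle$. With high probability $|z|\ge\sqrt n/2$ and $\|Y_{T+1}\|\le3\sqrt n$. By (3), the unit vector $\hat u$ along $Y_{T+1}w$ satisfies $|\langle\hat u,u\rangle|\ge1/18$ with probability at least $1/2$.

Lemma A.1 shows that the left side of (5) is at least $cm$. Therefore
$$S\ge\frac{c\,n^2}{p\,T^3\,16^{pT}}\ge c\,n^2e^{-CpR}.$$
Together with Section C.1, this proves Theorem 4. ∎

## D Theorem 5: the tradeoff for independent classifiers

### D.1 The upper bound

The vote vector has bounded sub-Gaussian norm, and
$$\mathbb E\,xx^\top=I+\theta\theta^\top-\operatorname{diag}(\theta_i^2).$$
Let $H$ be the average of $xx^\top-I$ over a batch of $\lceil Cn/s^2\rceil$ items. By (F3) and the bound on $\theta_i^2$,
$$\|H-\theta\theta^\top\|\le|\theta|^2/100,$$
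except with probability $2e^{-n}$.

Put $J=\lceil2\log_2(n^2/S)\rceil$. If $N$ is a large enough multiple of $N^*$, the $p$ passes contain $J+1$ batches, with repetition allowed. Apply Lemma B.1 to the first $J$ with $\delta=1/100$. Store the resulting unit vector $w$ to $O(\log n)$ bits per entry.

Use the last batch to return $\hat\theta=\sqrt{w^\top Hw}\,w$. This is within $|\theta|/10$ of $\pm\theta$. The number of bits used is
$$O\big((n+n^24^{-J})\log^2n\big)=O(n\log^2n+S/\log n),$$
which is at most $S$ for large $n$.

### D.2 The lower bound

Put $s_1=\pi s/2\le1/100$ and draw $v\sim N(0,\frac{s_1}nI)$. For each item, draw a uniform label $y$ and a standard Gaussian $g$, and let the votes be $\operatorname{sign}(yv+g)$.

This is the model of Section 5 with $\theta_i=2\Phi(v_i)-1$. With high probability, $\theta_i=(1+o(1))\sqrt{2/\pi}\,v_i$ uniformly in $i$, and $\theta$ satisfies the assumptions there. After fixing its random bits, a successful evaluator therefore finds a unit vector $w$ with $|\langle w,v\rangle|\ge|v|/2$, with probability at least $0.6$. Give it the real vectors $yv+g$, which can only help.

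**The first term of $N^*$.** Given $v$, one such vector $a$ has density $e^{-|v|^2/2}\cosh\langle a,v\rangle$ with respect to the standard Gaussian. This density has second moment $\cosh|v|^2$. Its relative entropy is therefore at most $|v|^4/2$. The whole test carries at most $2Ns_1^2$ units of information about $v$. Lemma A.1 gives
$$N\ge cn/s^2.\tag{6}$$

**Truncation.** Cut the test into $T=\lceil N/k\rceil$ batches of $k=\lfloor n/(1000s_1^2)\rfloor$ rows, padding the last with unused items. By (6), $T\le CNs^2/n$. It remains to prove $pT\ge c\log(n^2/S)$, so assume $pT\le\log n$.

Let $\mathcal G$ be the set of $k\times n$ matrices with $\|X\|^2\le k+n/(4s_1)$. A batch has the form $X=yv^\top+G$. If $|v|^2\le2s_1$, then (F1) shows that, except with probability $e^{-cn}$,
$$\begin{aligned}\|X\|^2&\le k|v|^2+2|v|\,|G^\top y|+\|G\|^2\\&\le2ks_1+4\sqrt{2s_1kn}+(\sqrt k+2\sqrt n)^2\le k+\frac n{4s_1}.\end{aligned}$$

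Condition the prior on $|v|^2\le2s_1$. Given $v$, condition each batch on $\mathcal G$. This changes the joint law by $o(1)$ in total variation, so the evaluator still succeeds with probability at least $1/2$. The batches remain independent given $v$, and $v/|v|$ remains uniform.

**The density of two batches.** Stack two batches into a matrix $Z$ with rows $z_j$. For large $n$, their density with respect to the standard Gaussian satisfies
$$L\le2\,e^{F}\,\mathbf 1_{\mathcal G\times\mathcal G},\qquad e^{F(Z)}=\mathbb E_v\Big[e^{-k|v|^2}\prod_{j=1}^{2k}\cosh\langle z_j,v\rangle\Big].$$
Here the expectation uses the original Gaussian prior. The set $\mathcal G\times\mathcal G$ lies in the convex set
$$\mathcal K=\{Z:\|Z\|^2\le2k+\rho\},\qquad \rho=\frac n{2s_1}.$$

For $Z\in\mathcal K$, consider the posterior of $v$ defined by this integral. It is even. The Hessian of its negative logarithm is at least $(n/s_1+2k-\|Z\|^2)I\succeq\rho I$. Also
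$$\nabla F(Z)=\mathbb E\big[\tanh(Zv)\,v^\top\mid Z\big].$$
For unit vectors $a$ and $b$, the functions $\langle a,\tanh(Zv)\rangle$ and $\langle b,v\rangle$ are odd. They have Lipschitz constants at most $\|Z\|$ and $1$. By (F7) and Cauchy–Schwarz, $\|\nabla F\|\le\|Z\|/\rho$. Hence
$$\|\nabla F\|_F^2\le\frac{n(2k+\rho)}{\rho^2}=\frac{8ks_1^2}n+2s_1\le1.$$

Thus $F$ is 1-Lipschitz on $\mathcal K$. Extend it to a 1-Lipschitz function $\tilde F$ on all matrices. By (F1), $\mathcal K$ has Gaussian measure at least $3/4$. Since $e^F$ integrates to $1$, Markov's inequality shows that $\tilde F$ has a median of at most $\log4$. Now (F5) gives
$$\log\|L\|_q\le q/2+4\qquad\text{for all }q>1.$$

**Conclusion.** Apply Theorem 2 with $B=pTS$ and $q=\sqrt B$. It verifies hypothesis 3 of Theorem 3 with $U=v$, constant $Y_t$, and $\xi=5\sqrt B$. The other two hypotheses hold because the batches are independent given $v$. Theorem 3 and Lemma A.1 give
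$$cn\le5\cdot4^{pT}\sqrt{pTS}.$$
Since $n^2/S\ge\log n$ is large, this forces $pT\ge c\log(n^2/S)$. Combined with $T\le CNs^2/n$ and (6), it gives $N\ge cN^*$. ∎
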